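# Pointwise choice of the Laguerre dimension under integrated loss: spatial adaptivity and its breakdown below $p=1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Z=X+Y$, where $X\ge0$ has an unknown density $f$ and $Y$ is an independent Gamma variable with known rate and known integer shape $r$. Mabon (2016) estimates $f(x)$ by a Laguerre partial sum whose length is selected at each $x$ by a Goldenshluger–Lepski rule. We study the resulting curve under squared error integrated over a compact interval of $(0,\infty)$. The penalty is a large multiple of $\log n$ times the order of the variance, as Mabon's is for $r\le1$. We prove an integrated oracle inequality for all bounded densities. We then find the exact exponent of the risk on Besov balls $B^s_{p,\infty}$ of densities supported in the interval, for $0<p\le2$ and $s>1/p$. When $p<2$, the procedure beats the best global dimension by a power of $n$. Although Laguerre functions are not localized, it is minimax up to logarithms if and only if $p\ge1$ or $s-1/p+1/2\le r$.

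**Keywords.** Deconvolution. Laguerre basis. Goldenshluger–Lepski method. Spatial adaptivity. Carleson–Hunt theorem.

**AMS Subject Classification 2010:** Primary 62G07; secondary 62G20, 42C10.

## 1. Introduction

A duration of interest is often recorded only after a random delay. This leads to the model
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n, \tag{1}$$
where all the $X_i$ and $Y_i$ are independent and nonnegative, the $X_i$ have an unknown density $f$, and the law of the $Y_i$ is known.

Mabon (2017) estimates $f$ in Model (1) by projection on the first $m$ Laguerre functions, with a single data-driven $m$. Mabon (2016) treats linear functionals, and in particular selects a dimension $\hat m(x)$ for each value $f(x)$ by the method of Goldenshluger and Lepski (2011). The theory in that paper concerns one point at a time. Its simulations, however, integrate the error of the curve $x\mapsto\hat f_{\hat m(x)}(x)$ and compare it with that of the global estimator. They show a clear gain for a noisy Gamma mixture and none for the two other densities. We ask what lies behind this experiment: *how much can be gained, in integrated risk, by cutting a Laguerre series at a different place at each point?*

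With localized building blocks, the gain from local tuning is well understood. Wavelet thresholding is nearly minimax on Besov balls with $p<2$, where linear methods are not; see Donoho et al. (1996) and, for inverse problems, Donoho (1995) and Fan and Koo (2002). Kerkyacharian et al. (2007) obtain such results from a non-localized basis by first turning it into needlets. Closest to our question, Lepski, Mammen and Spokoiny (1997) show that a pointwise choice of bandwidth is spatially adaptive. Goldenshluger and Lepski (2014) and Lepski and Willer (2019) develop this for densities and for deconvolution. These works use integrable kernels.

A partial sum behaves differently. Its kernel decays like $1/|x-y|$, so an irregularity of $f$ affects the estimator everywhere. Butucea and Comte (2009), Comte and Lacour (2013) and Pensky (2017) analyse sharp frequency cut-offs, either at a fixed point or with a global cut-off. We know of no result giving the integrated rate of a sharp cut-off selected point by point.

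We determine the exponent of this rate for Gamma noise of integer shape $r$, on a compact interval away from the origin, with a sufficiently large penalty of the order of the variance times $\log n$. On Besov balls with $s>1/p$, the lack of localization costs no power of $n$ as long as $p\ge1$. Below $p=1$ the procedure saturates: it performs as it does on the ball of index $1$ into which the given ball embeds. The lower bound holds for the actual risk of the selected estimator.

Section 2 describes the procedure. Section 3 gives the oracle inequality and Section 4 the rates. The proofs are in Section 5.

## 2. Statistical model and estimation procedure

### 2.1. Notations

We fix $I=[a,b]\subset(0,\infty)$ and a compact interval $I'\subset(0,\infty)$ containing $I$ in its interior. The norms of $\mathbb L^2(\mathbb R^+)$ and $\mathbb L^2(I)$ are $\|\cdot\|$ and $\|\cdot\|_I$. We put $\varepsilon_n=\log n/n$ and take $n$ large. The positive constants $c,C$ may change from line to line and never depend on $n$ or $m$.

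The noise law $g$ is Gamma with rate $\lambda>0$ and shape $r\in\{0,1,2,\dots\}$, where $r=0$ means $Y=0$. The density of $Z$ is $h=f\star g$.

### 2.2. Laguerre basis

Let $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$ and $\mathcal S_m=\mathrm{Span}\{\varphi_0,\dots,\varphi_{m-1}\}$. The orthogonal projection $S_m$ on $\mathcal S_m$ has kernel $K_m(x,y)=\sum_{k<m}\varphi_k(x)\varphi_k(y)$. We write
$$f_m=S_mf,\qquad S^*u=\sup_m|S_mu|.$$

### 2.3. Projection estimators and pointwise selection

Let $\partial$ denote differentiation and $\mathcal D=(1-\partial/\lambda)^r$. Integration by parts gives $\mathbb E[\mathcal DU(x+Y)]=U(x)$ for $U\in\mathcal S_m$, and also for compactly supported $U$ of class $C^r$. Hence
$$\hat f_m(x)=\frac1n\sum_{i=1}^nQ_{m,x}(Z_i),\qquad Q_{m,x}=\mathcal DK_m(x,\cdot),$$
is unbiased for $f_m(x)$. This is the estimator of Mabon (2016). Indeed, the matrix of $\mathcal D$ on $\mathcal S_m$ is ${}^t\mathbf G_m^{-1}$ in the notation of that paper, so that $\|Q_{m,x}\|=\|{}^t\vec\varphi_m(x)\mathbf G_m^{-1}\|_2$.

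We use the collection and the penalty
$$\mathcal M=\{m\ge1:\ m^{r\vee1/2}\le n/\log n\},\qquad V(m,x)=\kappa\,v_m(x)\,\varepsilon_n,$$
under the following assumption.

**(V)** The functions $v_m$ are continuous, positive on $I$ and nondecreasing in $m$. Moreover $v_m(x)=v(x)m^{r+1/2}+O(m^r)$ uniformly on $I$, for a continuous $v>0$.

The choice $v_m=m^{r+1/2}$ is always allowed. For $r\le1$ so is the original one, with the factor $\|h\|_\infty\vee1$ absorbed into $\kappa$.

**Proposition 2.1.** *If $r\in\{0,1\}$, then $v_m(x)=\max_{k\le m}\|{}^t\vec\varphi_k(x)\mathbf G_k^{-1}\|_2^2$ satisfies (V).*

Fix $\varsigma\ge1$ and define
$$A(m,x)=\max_{m'\in\mathcal M}\big\{(\hat f_{m'}(x)-\hat f_{m\wedge m'}(x))^2-V(m',x)\big\}_+ .$$
Let $\hat m(x)$ be the smallest minimizer over $\mathcal M$ of $A(m,x)+\varsigma V(m,x)$, and set
$$\tilde f(x)=\hat f_{\hat m(x)}(x). \tag{2}$$
The usual rule has $\varsigma=1$. Following Lacour and Massart (2016), Mabon also tries $\varsigma=2$. For $r=1$, $\mathcal M$ is the collection used in those simulations.

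## 3. Integrated oracle inequality

**Theorem 3.1.** *Assume (V) and let $L\ge1$. There is $\kappa_0$, depending only on $L,I,r,\lambda$ and $(v_m)$, such that for each $\kappa\ge\kappa_0$ there is $C$ with*
$$\mathbb E\|\tilde f-f\|_I^2\le C\min_{m\in\mathcal M}\Big\{\|f-f_m\|^2+m^{r+1/2}\frac{\log n}n\Big\}$$
*for every density $f$ on $\mathbb R^+$ bounded by $L$.*

No smoothness is assumed. The quantity $m^{r+1/2}/n$ is the order of the variance on $I$ (Lemma 5.2). The theorem therefore recovers the global bias–variance compromise with one factor $\log n$.

The pointwise oracle inequality of Mabon (2016) has the bias term $\sup_{k>m}(f_k(x)-f_m(x))^2$, introduced there to obtain monotonicity in $m$. This term is the square of the Carleson maximal function of $f-f_m$. That observation is what allows us to integrate it without loss.

## 4. Rates of convergence on Besov balls

### 4.1. The classes and two benchmarks

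Let $0<p\le2$ and $s>1/p$. Fix an integer $J>s/2$. Take a compactly supported orthonormal wavelet basis $(\psi_{ik})_{i\ge i_0}$ of class $C^R$ with $R$ vanishing moments, where $R>2J+r$. The scaling functions are included in level $i_0$, which is so large that every support meeting $I$ lies in $I'$. Put
$$s'=s-\frac1p+\frac12,\qquad \|f\|_{s,p}=\sup_{i\ge i_0}2^{is'}\big\|(\langle f,\psi_{ik}\rangle)_k\big\|_{\ell^p}.$$
This is the usual quasi-norm of $B^s_{p,\infty}$. Let $\mathcal F=\mathcal F^s_p(L)$ be the set of densities supported in $I$ with $\|f\|_{s,p}\le L$ and $\|f\|_\infty\le L$. Throughout this section, $L$ is a sufficiently large constant.

Define
$$\bar s=s-\Big(\frac1p-1\Big)_+,\qquad e(\sigma)=\frac{2\sigma}{2\sigma+2r+1},$$
and the exponents
$$\beta^*=e(s)\wedge\frac{s'}{s'+r},\qquad \beta=e(\bar s)\wedge\frac{s'}{s'+r}.$$
The next proposition is of a classical type. We prove it for completeness.

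**Proposition 4.1.** *(i) The best global dimension satisfies*
$$\sup_{f\in\mathcal F}\ \inf_{m\ge1}\mathbb E\|\hat f_m-f\|_I^2\asymp n^{-e(s')}.$$

*(ii) The minimax risk over all estimators satisfies*
$$c\big(n^{-e(s)}\vee\varepsilon_n^{s'/(s'+r)}\big)\le\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_I^2\le C\varepsilon_n^{\beta^*}\log n .$$

### 4.2. Rate of the pointwise selection

Assume (V), fix $\kappa\ge\kappa_0$, and let
$$\mathcal R_n=\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_I^2 .$$
The procedure does not use $s$ or $p$.

**Theorem 4.2.** *If $p\ne1$ and $e(\bar s)\ne s'/(s'+r)$, then $\mathcal R_n\le C\varepsilon_n^{\beta}$. In the remaining cases, $\mathcal R_n\le C\varepsilon_n^\beta(\log n)^2$.*

**Theorem 4.3.** *If $p<1$, then $\mathcal R_n\ge c\,n^{-e(\bar s)}(\log n)^{-4/p}$.*

**Corollary 4.4.** *For all $0<p\le2$ and $s>1/p$, we have $\mathcal R_n=n^{-\beta+o(1)}$. Moreover:*

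- *$\beta>e(s')$ whenever $p<2$;*
- *$\beta=\beta^*$ if and only if $p\ge1$ or $s'\le r$;*
- *if $p\neq1$ and $s'/(s'+r)<e(\bar s)$, then $\tilde f$ attains the minimax rate exactly, logarithm included.*

For instance, take exponential noise, $s=4$ and $p=1/2$. The exponents are $5/8$ for the best global dimension, $2/3$ for pointwise selection, and $5/7$ for the minimax risk. With $s=3$ and $p=1$ they are $5/8$, $2/3$ and $2/3$.

The threshold $p=1$ comes from the shape of the kernel. A narrow oscillating spike makes the partial sums ring, at distance $d$, with an amplitude proportional to $1/d$. This profile lies in weak $\mathbb L^1$, so the rule profits from sparsity down to $\ell^1$ and no further.

A large ringing amplitude does not by itself force a large error, because the partial sums cross the true value many times. In fact, the proof of Theorem 4.3 shows that the rule stops almost exactly at such a crossing. The loss occurs because it must first pass the frequency of the spike, and it then carries all the noise accumulated up to that frequency.

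Theorem 4.3 concerns the rule (2), not every conceivable choice of $m(x)$. We do not determine the exact power of $\log n$ outside the last case of Corollary 4.4.

## 5. Proofs

### 5.1. Preliminary estimates

Put
$$w_m(x)=\tfrac{\sqrt m}2(\varphi_{m-1}-\varphi_m)(x)=\sqrt{2/m}\;xL^{(1)}_{m-1}(2x)e^{-x},\qquad D_m(x)=K_m(x,x).$$
The identities of Szegő (1975, §5.1) give $|\varphi_k|\le\sqrt2$ together with
$$\varphi_k'=-\varphi_k-2\sum_{j<k}\varphi_j,\qquad w_m'=\tfrac{\sqrt m}2(\varphi_{m-1}+\varphi_m),\qquad w_m''=\Big(1-\frac{2m}x\Big)w_m. \tag{3}$$
The Christoffel–Darboux formula then reads
$$K_m(x,y)=\frac{w_m(x)w_m'(y)-w_m'(x)w_m(y)}{x-y}, \tag{4}$$
and it yields
$$D_m=w_m'^2+\Big(\frac{2m}x-1\Big)w_m^2,\qquad D_m'=-\frac{2m\,w_m^2}{x^2}. \tag{5}$$

Let $\omega_m=\sqrt{8m}$ and $\Phi_m(x)=\omega_m\sqrt x-\pi/4$. Fejér's formula (Szegő, Theorem 8.22.1) gives, uniformly on $I'$,
$$\begin{aligned}w_m(x)&=\pi^{-1/2}(x/2m)^{1/4}\sin\Phi_m(x)+O(m^{-3/4}),\\ w_m'(x)&=\pi^{-1/2}(2m/x)^{1/4}\cos\Phi_m(x)+O(m^{-1/4}).\end{aligned} \tag{6}$$
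Hence, for $x,y\in I'$,
$$\pi(x-y)K_m(x,y)=\Big(\frac xy\Big)^{1/4}\sin\Phi_m(x)\cos\Phi_m(y)-\Big(\frac yx\Big)^{1/4}\cos\Phi_m(x)\sin\Phi_m(y)+O(m^{-1/2}). \tag{7}$$
By Szegő's Theorem 7.6.4, $\varphi_k(y)^2\le C((k+1)y)^{-1/2}$ on bounded intervals. Since $D_m$ decreases,
$$D_m(y)\le C\sqrt{m/(y\wedge1)}\qquad(y>0). \tag{8}$$

We use the theorem of Carleson (1966) and Hunt (1968) in the following form (Grafakos, 2014, Chapter 6). The operator
$$\mathcal Cu(t)=\sup_{\omega>0}\Big|\int_{\mathbb R}\frac{\sin\omega(t-\tau)}{t-\tau}u(\tau)\,d\tau\Big|$$
is bounded on $\mathbb L^q(\mathbb R)$ for $1<q<\infty$.

The reduction to $\mathcal C$ in the next lemma is the classical equiconvergence argument; see Szegő (Chapter IX) and Muckenhoupt (1970). Let $Hu=-(xu')'+xu$, so that $H\varphi_k=(2k+1)\varphi_k$.

**Lemma 5.1.** *(i) If $1<q<\infty$ and $u$ is supported in $I'$, then $\|S^*u\|_{\mathbb L^q(I)}\le C\|u\|_q$. For $q=2$ the support condition can be dropped.*

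*(ii) Let $N\ge1$. If $u$ is supported in $I'$, within distance $C/N$ of a point $y$, and $\|u\|_\infty+\|u'\|_\infty/N\le C$, then $S^*u(x)\le C'(1+N|x-y|)^{-1}$ on $I$.*

*(iii) If $l\ge1$ and $u\in C_c^{2l}(0,\infty)$, then $\sup_{k\ge m}|S_ku-u|\le2m^{-l}S^*(H^lu)$.*

*Proof.* Let $x,y\in I'$. By (7) and (8), the difference
$$K_m(x,y)-\frac{\sin\omega_m(\sqrt x-\sqrt y)}{\pi(x-y)}$$
is $O(1)$ for $|x-y|\ge m^{-1/2}$ and $O(\sqrt m)$ otherwise. Substitute $x=t^2$ and $y=\tau^2$, and use
$$\frac{2\tau}{t^2-\tau^2}=\frac1{t-\tau}-\frac1{t+\tau}.$$
For $u$ supported in $I'$ we obtain
$$S^*u(x)\le C\big(\mathcal C\tilde u(\sqrt x)+\mathsf Mu(x)\big),$$
where $\tilde u(\tau)=u(\tau^2)\mathbf 1_{\tau>0}$ and $\mathsf M$ is the Hardy–Littlewood maximal operator. This proves the first part of (i).

It also proves (ii). Indeed, $\mathcal C\tilde u$ is bounded by a constant times the total variation of $\tilde u$, and also by $\|\tilde u\|_1$ divided by the distance to the support.

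For the second part of (i), it suffices to bound $\int_{y\notin I'}K_m(x,y)^2dy$ uniformly in $m$ and $x\in I$. By (4) and (6), this integral is at most
$$C\int_0^\infty\frac{m^{-1/2}w_m'^2+m^{1/2}w_m^2}{(1+y)^2}\,dy .$$
By (5) and (8),
$$\int_0^\infty\frac{w_m^2}{(1+y)^2}\,dy=\frac1m\int_0^\infty\frac{y\,D_m(y)}{(1+y)^3}\,dy\le Cm^{-1/2}.$$
The inequality $w_m'^2\le D_m+w_m^2$ and (8) handle the other term.

In (iii), the Laguerre coefficients of $u$ are those of $H^lu$ multiplied by $(2k+1)^{-l}$. The series of $u$ therefore converges uniformly, and Abel summation gives the bound. ∎

From now on, $f_0\in C^\infty(\mathbb R)$ is a fixed density supported in $I$ and positive on $(a,b)$. We also fix a nondegenerate compact interval $I_0\subset(a,b)$. The Laguerre coefficients of $f_0$ decay faster than any power, and $f_0\star g$ is bounded below near $I_0$.

**Lemma 5.2.** *Let $\|f\|_\infty\le L$ and $x\in I$.*

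*(i) For $U\in\mathcal S_m$, we have $\mathbb E[(\mathcal DU)(Z)^2]\le Cm^r\|U\|^2$. In particular, $\mathbb E[Q_{m,x}(Z)^2]\le Cm^{r+1/2}$.*

*(ii) $\|Q_{m,x}\|_\infty^2\le Cm^{r+1/2}\,m^{r\vee1/2}$.*

*(iii) If $f\ge f_0/2$, $x\in I_0$ and $m$ is large, then $\mathrm{Var}\,Q_{m,x}(Z)\ge cm^{r+1/2}$.*

*Proof.* (i) We have $h(z)\le L\,\mathbb P(Y\le z)\le Cz^j$ for $0\le j\le r$. The operator $\mathcal D$ is a linear combination of the $(1+\partial)^j$ with $j\le r$. As in Comte and Genon-Catalot (2015), the functions
$$(1+\partial)^j\varphi_k(z)=(-2)^j\sqrt2\,L^{(j)}_{k-j}(2z)e^{-z}\qquad(k\ge j)$$
are orthogonal for the weight $z^j$, with squared norms $2^jk!/(k-j)!$. They vanish for $k<j$. This gives the first claim, and (8) gives the second.

(ii) Let $r\ge1$. Formula (4) at $y=0$ gives
$$\Sigma_k:=\sum_{j<k}\varphi_j(x)=\sqrt k\,w_k(x)/x=O(k^{1/4}).$$
By (3), the $j$-th Laguerre coefficient of $(1-\partial/\lambda)K_m(x,\cdot)$, for $j<m$, is
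$$(1+1/\lambda)\varphi_j(x)+(2/\lambda)(\Sigma_m-\Sigma_{j+1})=O(m^{1/4}). \tag{9}$$
Each further factor $1-\partial/\lambda$ multiplies the largest coefficient by at most $Cm$. Thus $\|Q_{m,x}\|_\infty\le Cm^{r+1/4}$.

Let $r=0$. For $z\ge\min I'$, the Cauchy–Schwarz inequality and (8) give $|K_m(x,z)|\le C\sqrt m$. For smaller $z$, we have $|w_m'(z)|\le\sqrt{2m}$, and $|w_m(z)|\le C$ by (5) and $D_m\le2m$. Then (4) and (6) give $|K_m(x,z)|\le Cm^{1/4}$.

(iii) Choose $\eta\in C_c^\infty(-1,1)$ with $\int\eta=0$ and $\eta^{(r)}(0)=1$. For a small constant $\gamma>0$, put
$$N=\gamma\sqrt m,\qquad\phi=\eta(N(\cdot-x)),\qquad u=(\lambda/N)^r(1+\partial/\lambda)^r\phi .$$
Then $u(x)=1+O(1/N)$. Lemma 5.1(ii) and (iii) give $|S_mu(x)-u(x)|\le C\gamma^2$. Integrating by parts,
$$\int(Q_{m,x}-f_m(x))\,\phi=(N/\lambda)^rS_mu(x)\ge cN^r .$$
Since $\int\phi^2/h\le C/N$, the Cauchy–Schwarz inequality concludes. ∎

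### 5.2. Proofs of Sections 2 and 3

#### 5.2.1. Proof of Proposition 2.1

Continuity and monotonicity are clear, and $v_m\ge v_1>0$. For $r=0$, formulas (5) and (6) give $v_m(x)=D_m(x)=\pi^{-1}\sqrt{2m/x}+O(1)$.

For $r=1$, formula (6) gives $\Sigma_k=c(x)k^{1/4}\sin\Phi_k(x)+O(k^{-1/4})$, with $c$ continuous and positive. Comparing sums with integrals, we find
$$\sum_{k\le m}\Sigma_k=O(m^{3/4}),\qquad\sum_{k\le m}\Sigma_k^2=\tfrac13c(x)^2m^{3/2}+O(m).$$
By (9),
$$\|Q_{m,x}\|^2=4\lambda^{-2}c(x)^2m^{3/2}\big(\sin^2\Phi_m(x)+\tfrac13\big)+O(m).$$
Some $k\in[m-C\sqrt m,m]$ has $\sin^2\Phi_k(x)=1-O(1/m)$. Hence $v_m(x)=\frac{16}3\lambda^{-2}c(x)^2m^{3/2}+O(m)$. ∎

#### 5.2.2. Proof of Theorem 3.1

Fix $x\in I$ and omit it from the notation. Put
$$\xi_m=\hat f_m-f_m,\qquad B_m=\sup_{k\ge m}|f_k-f| .$$
By (V), $v_m\asymp m^{r+1/2}$. Lemma 5.2 and Bernstein's inequality show that, for each $m\in\mathcal M$,
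$$|\xi_m|\le C(m^{r+1/2}\varepsilon_n)^{1/2}$$
with probability at least $1-2n^{-7}$. Since $|\mathcal M|\le n^2$, we can choose $\kappa_0$ so that the event
$$\Omega=\big\{|\xi_m|\le\tfrac13\sqrt{V(m)}\ \text{ for all }m\in\mathcal M\big\} \tag{10}$$
has probability at least $1-2n^{-5}$.

On $\Omega$, for $m'>m$ we have $|\hat f_{m'}-\hat f_m|\le2B_m+\frac23\sqrt{V(m')}$. Therefore $A(m)\le12B_m^2$. The usual comparison through $\hat f_{m\wedge\hat m}$ gives
$$(\tilde f-f)^2\le3(\hat f_m-f)^2+6\big(A(m)+\varsigma V(m)\big).$$
Outside $\Omega$ we use $|\tilde f|\le Cn^2$, which follows from Lemma 5.2(ii). Thus
$$\mathbb E(\tilde f(x)-f(x))^2\le C\min_{m\in\mathcal M}\big\{B_m(x)^2+\varepsilon_nm^{r+1/2}\big\}. \tag{11}$$
Finally, $B_m\le S^*(f-f_m)+|f-f_m|$. Integrate (11) over $I$ and apply Lemma 5.1(i) with $q=2$. ∎

### 5.3. Proofs of Section 4

#### 5.3.1. Proof of Theorem 4.2

Put $\bar p=p\vee1$, so that $\bar s=s'+1/\bar p-1/2$.

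**Lemma 5.3.** *For $f\in\mathcal F$, $j\ge1$ and $t>0$,*
$$\|B_{4^j}\|_I\le C2^{-js'},\qquad\big|\{x\in I:B_{4^j}(x)>t\}\big|\le C\,(2^{-j\bar s}/t)^{\bar p}.$$
*When $p=1$, the second bound carries an extra factor $j$.*

*Proof.* Write $f=\sum_if^{(i)}$ with $f^{(i)}=\sum_kc_{ik}\psi_{ik}$. This series converges uniformly because $s>1/p$.

For $i\le j$, apply Lemma 5.1(iii) with $l=J$. For $i>j$, use $|f^{(i)}|\le S^*f^{(i)}$. With $\mu_i=1\wedge4^{(i-j)J}$, this gives
$$B_{4^j}\le2\sum_i\mu_i\,S^*\Big(\sum_kc_{ik}\tilde\psi_{ik}\Big), \tag{12}$$
where $\tilde\psi_{ik}=4^{-iJ}H^J\psi_{ik}$ for $i\le j$ and $\tilde\psi_{ik}=\psi_{ik}$ for $i>j$.

At each level the supports have bounded overlap. Each $2^{-i/2}\tilde\psi_{ik}$ satisfies the assumptions of Lemma 5.1(ii) with $N=2^i$, around a point $x_{ik}$. For $1<q\le2$, Lemma 5.1(i) therefore gives
$$\|B_{4^j}\|_{\mathbb L^q(I)}\le C\sum_i\mu_i2^{i(1/2-1/q)}\|c_{i\cdot}\|_{\ell^q}.$$
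Since $2J>s$, the choice $q=2$ proves the first claim. The choice $q=p$ proves the second when $p>1$.

For $p\le1$, Lemma 5.1(ii) turns (12) into
$$B_{4^j}(x)\le C\sum_{i,k}\frac{\gamma_{ik}}{2^{-i}+|x-x_{ik}|},\qquad\gamma_{ik}=\mu_i2^{-i/2}|c_{ik}| .$$
If $p=1$, integration gives $\|B_{4^j}\|_{\mathbb L^1(I)}\le C\sum_ii\mu_i2^{-is}\le Cj2^{-js}$.

If $p<1$, put $\Gamma=\|\gamma\|_{\ell^p}$, so that $\sum\gamma_{ik}\le\Gamma\le C2^{-j\bar s}$. We use the summation argument of Stein and Weiss (1969).

- Remove the intervals $|x-x_{ik}|<\gamma_{ik}/t$. Their total length is at most $2\Gamma/t$.
- The terms with $|x-x_{ik}|>\Gamma/t$ add up to at most $t$.
- The remaining terms have integral at most $2\sum\gamma_{ik}\log(\Gamma/\gamma_{ik})\le C\Gamma$, because $z\log(1/z)\le Cz^p$ on $(0,1]$.

By Markov's inequality, the sum exceeds $2t$ on a set of measure at most $C\Gamma/t$. ∎

We now integrate (11) by level sets, as in Lepski, Mammen and Spokoiny (1997). Put $t_j^2=\varepsilon_n2^{j(2r+1)}$. Let $j_-\le j_+$ be the largest integers such that
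$$2^{j_-}\le\varepsilon_n^{-1/(2\bar s+2r+1)},\qquad2^{j_+}\le\varepsilon_n^{-1/(2s'+2r)} .$$
Since $s'>1/2$, we have $4^{j_+}\in\mathcal M$. Consider the first $j\in[j_-,j_+]$, if there is one, with $B_{4^j}(x)\le t_j$. This shows that the minimum in (11) is at most
$$2t_{j_-}^2+2\sum_{j_-\le j<j_+}t_{j+1}^2\mathbf 1\{B_{4^j}(x)>t_j\}+2B_{4^{j_+}}(x)^2 .$$
For $p\ne1$, Lemma 5.3 bounds the integral of this expression by
$$C\Big(\varepsilon_n^{e(\bar s)}+\sum_{j_-\le j\le j_+}t_j^{2-\bar p}\,2^{-j\bar s\bar p}+\varepsilon_n^{s'/(s'+r)}\Big).$$
The sum is geometric. Its first term has order $\varepsilon_n^{e(\bar s)}$ and its last term has order $\varepsilon_n^{s'/(s'+r)}$. It is therefore $O(\varepsilon_n^\beta)$ if the two exponents differ, and $O(\varepsilon_n^\beta\log n)$ otherwise. The case $p=1$ costs one more factor $\log n$. ∎

#### 5.3.2. Proof of Theorem 4.3

We first record a bound on Besov norms. Let $1\le\Delta\le N$ with $N$ large. Suppose that $u$ is supported in an interval of length $C/\Delta$ and that $\|u^{(l)}\|_\infty\le C\theta N^l$ for $l\le R$. At level $i$, at most $C(1+2^i/\Delta)$ wavelet coefficients are nonzero. Each is at most $C\theta2^{-i/2}(1\wedge(N2^{-i})^R)$. Since $1/p<s<R$, it follows that
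$$\|u\|_{s,p}\le C\theta N^s\Delta^{-1/p}. \tag{13}$$

*Step 1: the density.* Choose $t_0>0$ with $t_0^2$ interior to $I_0$, and a nondegenerate compact interval $I_1\subset I_0\cap(t_0^2,\infty)$. Put
$$\rho=(\log n)^{-2},\qquad N^{2\bar s+2r+1}=c_1n(\log n)^{3-4/p},\qquad\Delta=\rho N,\qquad\Theta=C_1(\varepsilon_nN^{2r+1})^{1/2}.$$
The constant $C_1$ is chosen large in Step 2, and $c_1$ is then chosen small.

Let $\eta\in C_c^\infty(-1,1)$ be an even probability density, with Fourier transform $\hat\eta$. Define
$$u(y)=\frac{\Theta\Delta}{\sqrt y}\,\eta\big(\Delta(\sqrt y-t_0)\big)\cos\big(N(\sqrt y-t_0)\big),\qquad f=\Big(1-\int u\Big)f_0+u .$$
By (13), $\|u\|_{s,p}\le CC_1\sqrt{c_1}\le1$. Also $\|u\|_1\le2\Theta\to0$ and $\|u\|_\infty\le CN^{1/p-s}\to0$. Hence $f\in\mathcal F$ and $f\ge f_0/2$ for large $n$.

*Step 2: the bias as a function of $m$.* Fix $x\in I_1$ and put $t=\sqrt x$. For almost every $x$, the number $\alpha=t/t_0$ satisfies $\mathrm{dist}(q\alpha,\mathbb Z)\ge c_xq^{-2}$ for all integers $q\ge1$. We assume this, and from now on constants may depend on $x$.

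A change of variable gives
$$\int u(y)e^{i\omega\sqrt y}dy=\Theta e^{i\omega t_0}\Big[\hat\eta\Big(\frac{\omega-N}\Delta\Big)+\hat\eta\Big(\frac{\omega+N}\Delta\Big)\Big].$$
The last value of $\hat\eta$ is $O(\rho)$ for $\omega\ge0$. In (7), replace $y$ by $t_0^2$ everywhere except in the phases. On the support of $u$ this costs $O(1/\Delta)$. We have $u(x)=0$, and the bias coming from $f_0$ is smaller than any power of $1/m$. Thus, for all $m$ with $\omega_m\ge N/2$,
$$b_m:=f_m(x)-f(x)=\Theta\,\hat\eta\Big(\frac{\omega_m-N}\Delta\Big)P(\omega_m)+O(\rho\Theta), \tag{14}$$
where
$$P(\omega)=\frac{\alpha^{1/2}\sin(\omega t-\frac\pi4)\cos(\omega t_0-\frac\pi4)-\alpha^{-1/2}\cos(\omega t-\frac\pi4)\sin(\omega t_0-\frac\pi4)}{\pi(x-t_0^2)}.$$
As a function of the two angles $(\omega t,\omega t_0)$ on the torus, $P$ has range $[-P^*,P^*]$, with $P^*=\alpha^{1/2}/(\pi(x-t_0^2))$.

Dirichlet's approximation theorem gives $q\le1/\rho$ with $c\rho^2\le\mathrm{dist}(q\alpha,\mathbb Z)\le\rho$. Hence any $C\rho^{-3}$ consecutive multiples of $\alpha$ are $\rho$-dense modulo $1$. Adding $2\pi/t_0$ to $\omega$ fixes the second angle and adds $2\pi\alpha$ to the first. Moreover, the spacing of the $\omega_m$ beyond $N/2$ is $O(1/N)$. With $\Lambda=C\rho^{-3}$ we obtain the following property.

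**(P)** Every open interval of length $\Lambda$ in $[N/2,\infty)$ contains points $\omega_m$ at which $P$ is within $O(\rho)$ of each of the values $P^*$, $0$ and $-P^*$.

On such an interval, $\hat\eta((\omega-N)/\Delta)$ varies by $O(\Lambda/\Delta)=O(\rho)$.

Let $m_0$ be the first index with $\omega_{m_0}\ge N$, and put $W=\sqrt{V(m_0,x)}$. Choose $C_1$ so that $\Theta P^*\ge(2+\varsigma)W$ for all $x\in I_1$. Then $\Theta\asymp W$. Next choose a constant $K\ge2$ such that
$$\Theta P^*|\hat\eta(z)|\le W/20\qquad\text{for }|z|\ge K-1.$$
Define
$$\mathcal W=\{m:|\omega_m-N|\le K\Delta\},\qquad m_1=\max\mathcal W,\qquad E(m)=\Theta P^*\sup_{\omega\ge\omega_m}\Big|\hat\eta\Big(\frac{\omega-N}\Delta\Big)\Big| .$$
We have $\mathcal W\subset\mathcal M$. Assumption (V) gives $V(m)=W^2(1+O(\rho))$ on $\mathcal W$.

*Step 3: the noise.* Put $\zeta=\xi_{m_0}$ and $\delta=W/\log n$. For $m\in\mathcal W$, Lemma 5.2(i) gives
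$$\mathrm{Var}(\xi_m-\zeta)\le\frac{CN^{2r}}n\sum_{k\in\mathcal W}\varphi_k(x)^2\le C\rho\,\frac{N^{2r+1}}n .$$
Also $m_1^{r\vee1/2}\le n^{1-c}$. By Lemma 5.2(ii) and Bernstein's inequality,
$$\max_{m\in\mathcal W}|\xi_m-\zeta|\le C\delta$$
with probability tending to one. We work on the intersection of this event with the event $\Omega$ of (10). There,
$$\hat f_m(x)-f(x)=\zeta+b_m+O(\delta)\qquad(m\in\mathcal W). \tag{15}$$

Suppose that $m\in\mathcal W$ satisfies $|b_m|\le W/10$. For every $m'\in\mathcal M$ with $m'>m_1$, formulas (10) and (14) give
$$|\hat f_{m'}-\hat f_m|\le\tfrac W{20}+\tfrac W{10}+O(\delta)+\tfrac23\sqrt{V(m')}\le\sqrt{V(m')}. \tag{16}$$
Such indices $m'$ therefore contribute nothing to $A(m)$.

*Step 4: the selected dimension.* We show that $\hat m\in\mathcal W$ and $b_{\hat m}=O(\delta)$.

By (16), $A(m_1)=0$. Thus $\hat m\le m_1$ and
$$A(\hat m)+\varsigma V(\hat m)\le\varsigma V(m_1). \tag{17}$$

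Let $m<m_0$. By (P), there are two indices of $\mathcal W$, both larger than $m$, at which the bias equals $\pm\Theta P^*+O(\delta)$. By (15), one of the two corresponding estimators is at distance at least $\Theta P^*-O(\delta)$ from $\hat f_m$. Hence
$$A(m)\ge\big((2+\varsigma)^2-1-o(1)\big)W^2>\varsigma V(m_1).$$
It follows that $m_0\le\hat m\le m_1$, and (17) gives $A(\hat m)=O(\rho W^2)$.

We claim that
$$E(\hat m)\ge W-C_2\delta \tag{18}$$
for a large enough constant $C_2$. Suppose not. By (P), choose $m^-<\hat m$ with $\omega_{\hat m}-\omega_{m^-}\le\Lambda$ and $b_{m^-}=O(\delta)$. Then $m^-\in\mathcal W$ and $E(m^-)\le E(\hat m)+O(\delta)$. For $m^-<m'\le m_1$, formulas (14) and (15) give
$$|\hat f_{m'}-\hat f_{m^-}|\le E(\hat m)+O(\delta)\le\sqrt{V(m')} .$$
Together with (16), this shows that $A(m^-)=0$. Since $V(m^-)\le V(\hat m)$, we contradict the definition of $\hat m$ as the smallest minimizer. So (18) holds.

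By (18) and the choice of $K$, the supremum defining $E(\hat m)$ is attained at some $\omega\le N+(K-1)\Delta$. Apply (P) just to the right of that point. We get two indices of $\mathcal W$, both larger than $\hat m$, at which the bias equals $\pm E(\hat m)+O(\delta)$. One of the two corresponding estimators is at distance at least $E(\hat m)+|b_{\hat m}|-O(\delta)$ from $\hat f_{\hat m}$. By the definition of $A$,
$$E(\hat m)+|b_{\hat m}|-O(\delta)\le\sqrt{A(\hat m)+V(m_1)}=W+O(\delta).$$
Comparison with (18) gives $b_{\hat m}=O(\delta)$.

*Step 5: conclusion.* With probability tending to one, (15) now reads
$$\tilde f(x)-f(x)=\zeta+O(W/\log n).$$
By Lemma 5.2(iii), the standard deviation $\sigma$ of $\zeta$ satisfies
$$\sigma\ge c(N^{2r+1}/n)^{1/2}\ge cW/\sqrt{\log n}.$$
The remainder is therefore $o(\sigma)$. By Lemma 5.2(ii) and the Berry–Esseen theorem, $\zeta/\sigma$ is asymptotically standard normal. Hence, for almost every $x\in I_1$,
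$$\liminf_{n\to\infty}\frac n{N^{2r+1}}\,\mathbb E(\tilde f(x)-f(x))^2>0 .$$
The density $f$ does not depend on $x$, so Fatou's lemma gives
$$\mathcal R_n\ge c\,\frac{N^{2r+1}}n\ge c\,n^{-e(\bar s)}(\log n)^{-4/p}.\qquad∎$$

#### 5.3.3. Proof of Proposition 4.1

(i) By Lemmas 5.2(i) and 5.3, the risk of $\hat f_{4^j}$ is at most $C(2^{-2js'}+2^{j(2r+1)}/n)$. Optimizing over $j$ gives the upper bound.

For the lower bound, take $N=2^i\asymp n^{1/(2s'+2r+1)}$, a wavelet $\psi=\psi_{ik}$ supported in $I_0$, and $f=f_0+N^{-s'}\psi\in\mathcal F$. Let $\gamma>0$ be a small constant.

If $m\ge\gamma N^2$, Lemma 5.2(iii) bounds the integrated variance below by $cN^{2r+1}/n$.

If $m<\gamma N^2$, then (8) gives $\|S_m\psi\|\le Cm^{1/4}\|\psi\|_1\le1/2$. The functions $f_0-S_mf_0$ are bounded in $C^R(I)$ uniformly in $m$. The vanishing moments of $\psi$ then give
$$\|f-f_m\|_I\ge\langle f-f_m,\psi\rangle\ge\tfrac34N^{-s'}-O(N^{-R}).$$
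In both cases the risk is at least $cn^{-e(s')}$.

(ii) *Lower bound.* Take a nonzero $\eta\in C_c^\infty(0,1)$ with $\int\eta=0$. Let $\phi_l$ be about $cN$ translates of $\eta(N\cdot)$ with disjoint supports in $I_0$, and put $u_l=N^{-r}(1+\partial/\lambda)^r\phi_l$. Then
$$u_l\star g=N^{-r}\phi_l,\qquad\|u_l\|^2\asymp1/N.$$
Among densities bounded below by $f_0/2$, adding $\theta u_l$ produces a Kullback divergence of at most $Cn\theta^2N^{-2r-1}$ between the laws of the sample. We use two families, both contained in $\mathcal F$ by (13).

- Take $f_0+\theta\sum_l\pm u_l$, with $\theta=cN^{-s}$ and $N^{2s+2r+1}\asymp n$. Assouad's lemma gives the bound $cn^{-e(s)}$.
- Take the densities $f_0+\theta u_l$, with $\theta=cN^{1/p-s}$ and $N^{2s'+2r}\asymp n/\log n$. Fano's lemma gives the bound $c\varepsilon_n^{s'/(s'+r)}$.

For these two lemmas, see Tsybakov (2009, Chapter 2).

*Upper bound.* We use the thresholding estimator of Donoho (1995). For $2^i\le1/\varepsilon_n$ and supports meeting $I$, estimate $c_{ik}=\langle f,\psi_{ik}\rangle$ by $n^{-1}\sum_l\mathcal D\psi_{ik}(Z_l)$. By Bernstein's inequality, all errors at level $i$ are at most $\tau_i=C2^{ir}\sqrt{\varepsilon_n}$, outside an event whose contribution to the risk is $O(1/n)$.

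Keep the estimates that exceed $2\tau_i$ in modulus. Each coefficient is then recovered within $3(|c_{ik}|\wedge\tau_i)$. Level $i$ thus contributes at most
$$C\min\big\{2^i\tau_i^2,\ \tau_i^{2-p}2^{-is'p},\ 2^{-2is'}\big\}.$$
Use the first bound for $2^i\le\varepsilon_n^{-1/(2s+2r+1)}$, the third for $2^i\ge\varepsilon_n^{-1/(2s'+2r)}$, and the second in between. The middle terms are geometric, with end values of order $\varepsilon_n^{e(s)}$ and $\varepsilon_n^{s'/(s'+r)}$. The omitted levels contribute $O(\varepsilon_n^{2s'})=O(\varepsilon_n)$. The total is $O(\varepsilon_n^{\beta^*}\log n)$. ∎

#### 5.3.4. Proof of Corollary 4.4

Theorem 4.2 gives $\mathcal R_n\le n^{-\beta+o(1)}$. The reverse inequality follows from Proposition 4.1(ii), together with Theorem 4.3 when $p<1$.

If $p<2$, then $\bar s>s'$. Also $s'/(s'+r)>e(s')$, so $\beta>e(s')$.

If $p\ge1$, then $\bar s=s$ and $\beta=\beta^*$. If $p<1$, then $\bar s=s'+1/2<s$, so $e(\bar s)<e(s)$. In that case $\beta<\beta^*$ exactly when $e(s'+1/2)<s'/(s'+r)$, which is equivalent to $s'>r$.

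The last claim follows by comparing Theorem 4.2 with the lower bound of Proposition 4.1(ii). ∎

## References

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15:69–98.

Carleson, L. (1966). On convergence and growth of partial sums of Fourier series. *Acta Math.*, 116:135–157.

Comte, F. and Genon-Catalot, V. (2015). Adaptive Laguerre density estimation for mixed Poisson models. *Electron. J. Stat.*, 9.

Comte, F. and Lacour, C. (2013). Anisotropic adaptive kernel deconvolution. *Ann. Inst. Henri Poincaré Probab. Stat.*, 49:569–609.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.*, 2:101–126.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.*, 24:508–539.

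Fan, J. and Koo, J.-Y. (2002). Wavelet deconvolution. *IEEE Trans. Inform. Theory*, 48:734–747.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39:1608–1632.

Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, 159:479–543.

Grafakos, L. (2014). *Modern Fourier Analysis*. Springer, third edition.

Hunt, R. A. (1968). On the convergence of Fourier series. In *Orthogonal Expansions and their Continuous Analogues*, 235–255. Southern Illinois University Press.

Kerkyacharian, G., Petrushev, P., Picard, D., and Willer, T. (2007). Needlet algorithms for estimation in inverse problems. *Electron. J. Stat.*, 1:30–76.

Lacour, C. and Massart, P. (2016). Minimal penalty for Goldenshluger–Lepski method. *Stochastic Process. Appl.*, 126. arXiv:1503.00946.

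Lepski, O., Mammen, E., and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 25:929–947.

Lepski, O. and Willer, T. (2019). Oracle inequalities and adaptive estimation in the convolution structure density model. *Ann. Statist.*, 47:233–287.

Mabon, G. (2016). Adaptive deconvolution of linear functionals on the nonnegative real line. *J. Statist. Plann. Inference*, 178:1–23.

Mabon, G. (2017). Adaptive deconvolution on the non-negative real line. *Scand. J. Stat.*, 44:707–740.

Muckenhoupt, B. (1970). Equiconvergence and almost everywhere convergence of Hermite and Laguerre series. *SIAM J. Math. Anal.*, 1:295–321.

Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.*, 45. arXiv:1411.1660.

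Stein, E. M. and Weiss, N. J. (1969). On the convergence of Poisson integrals. *Trans. Amer. Math. Soc.*, 140:35–54.

Szegő, G. (1975). *Orthogonal Polynomials*. American Mathematical Society, fourth edition.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
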